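# SHORT PROOFS OF THE GLASSERMAN–WANG COUNTEREXAMPLES IN IMPORTANCE SAMPLING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Glasserman and Wang determined how the second moment of a large deviations importance sampling estimator behaves in two problems where the rare event can happen in two ways. We give shorter proofs of both theorems. The more delicate one concerns level crossing by a planar random walk with nonlattice coordinates of negative mean, whose cumulant generating function $\psi$ is finite near the compact set $\{\psi\le 0\}$. Its divergent case follows from Fatou's lemma. Its other two cases follow from a single identity and the positive drift of a log-likelihood ratio, with no comparison of passage times. The theorem on two-sided tails of light-tailed sums is reduced to Cramér's theorem by pointwise inequalities.

*AMS subject classifications.* 60F10, 60G50, 65C05.

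*Key words and phrases.* Importance sampling, rare events, random walks, exponential twisting, likelihood ratio.

## 1. Introduction

Siegmund [10] found that the exponential twist which identifies the decay rate of a level crossing probability also gives an excellent estimator of it. Glasserman and Wang [7] showed how badly this recipe can fail when the event has a second, less likely, way of occurring. Their Theorem 1 treats the two-sided tail of a sum. Their Theorem 2 gives sharp asymptotics for the second moment when either coordinate of a planar walk may cross a level. Related work includes conditions for asymptotic efficiency [5, 8, 9], Collamore's logarithmic asymptotics for the variance in multidimensional ruin problems [3], and an elementary upper bound due to Song and Fellouris [12]. These results are on the logarithmic scale, and we know of no proof of Theorem 2 other than the original.

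That proof must decide which coordinate crosses first under a twisted measure. It finds the limit of the ratio of the two passage times, in cases according to the sign of a drift, and bounds the limit by a supporting line of a level curve. Further arguments then handle the three parts of the theorem separately. The divergent part needs a truncation and an overshoot limit for a walk with zero drift. Avram, Palmowski and Pistorius ([1], Theorem 3) adapt the passage time comparison to the ruin probability of a planar Lévy process, adding a separate estimate for simultaneous crossings.

Two observations replace these steps. First, in the divergent case the second moment is the expectation of a variable that tends to infinity almost surely, so Fatou's lemma applies. Second, in the other cases we split according to which coordinate is *larger* at the crossing time. The two pieces call for two twists, and the log-likelihood ratio *between these twists* is a weighted difference of the coordinates. Like any nondegenerate log-likelihood ratio, it drifts to infinity, and this tells us which coordinate is larger. Zero drift, simultaneous crossings and equal exponents need no separate treatment.

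The choice of twists, the idea of a two-term decomposition and the use of an overshoot limit all come from [7]. The drift of a log-likelihood ratio is a basic fact of sequential analysis [11, 13], and its analytic counterpart, strict convexity along the chord between two twists, appears in [1], Lemma 3. Our proofs use no result of [7]. We state explicitly a differentiability assumption on which [7] relies, and show at the end that it cannot be omitted.

## 2. Setting and tools

Let $X_1,X_2,\dots$ be i.i.d. in $\mathbb R$ or $\mathbb R^2$, let $S_n=X_1+\dots+X_n$, and put $\psi(\theta)=\log E[e^{\theta\cdot X_1}]$. If $\psi(\theta)<\infty$, then $P_\theta$ denotes the measure under which the steps are i.i.d., with density $e^{\theta\cdot X_1-\psi(\theta)}$ relative to their original law. If $\psi$ is finite near $\theta$, these steps have mean $\nabla\psi(\theta)$ and finite variance.

Let $T$ be a stopping time, and let the event $A\subset\{T<\infty\}$ and the variable $Y\ge0$ be determined by the path up to $T$. Wald's likelihood ratio identity states that

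$$E[Y;A]=E_\theta[YL;A],\qquad L=e^{-\theta\cdot S_T+T\psi(\theta)}.\tag{1}$$

Thus $\hat\alpha=L\mathbf 1_A$, generated under $P_\theta$, is an unbiased estimator of $P(A)$, and

$$E_\theta[\hat\alpha^2]=E[L;A].\tag{2}$$

Besides the strong law, we use two classical one-dimensional results, both also used in [7].

**Cramér's theorem** ([4], Corollary 2.2.19). *Suppose $\psi'(\theta_b)=b$ at an interior point $\theta_b$ of the domain of $\psi$, and put $\gamma_b=b\theta_b-\psi(\theta_b)$. Then $P(S_n\ge bn)=e^{-\gamma_bn+o(n)}$ if $b>EX_1$, and $P(S_n\le bn)=e^{-\gamma_bn+o(n)}$ if $b<EX_1$.*

**Overshoot theorem** ([6], Sections XI.4, XII.2 and XVIII.5; [11], Chapter VIII). *A real random walk whose steps are nonlattice, with nonnegative mean and finite variance, almost surely exceeds every level $x$. Its overshoot at first passage converges in distribution, as $x\to\infty$, to a finite random variable.*

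## 3. Two-sided tails of sums

Let the steps be real and fix $a>|EX_1|$. Assume that $\psi'(\theta_{\pm a})=\pm a$ at interior points $\theta_{\pm a}$ of the domain of $\psi$. Then $X_1$ is nondegenerate and $\theta_{-a}<0<\theta_a$. Twisting toward the upper tail gives the following estimator of $P(|S_n|\ge an)$:

$$\hat\alpha(n)=L_n\mathbf 1_{\{|S_n|\ge an\}},\qquad L_n=e^{-\theta_aS_n+n\psi(\theta_a)}.$$

Write $V(n)=E_{\theta_a}[\hat\alpha^2(n)]$ and

$$r=\psi(\theta_a)+\psi(\theta_{-a})+a(\theta_a+\theta_{-a}).$$

**THEOREM 1** ([7], Theorem 1). *Under these assumptions the following hold.*

(i) *If $\psi(-\theta_a)=\infty$, then $\hat\alpha(n)$ has infinite variance for every $n\ge1$.*

(ii) *If $\theta_a+\theta_{-a}\ge0$, then $r>0$ and $V(n)\ge e^{rn+o(n)}\to\infty$.*

(iii) *If $\theta_a+\theta_{-a}<0$, then $-n^{-1}\log V(n)\to\min\{2\gamma_a,-r\}$.*

REMARK. In [7] it is also assumed that $\gamma_a<\gamma_{-a}$, which makes $\theta_a$ the natural twist, and in (ii) that $\psi(-\theta_a)<\infty$. We need neither assumption. The original proof applies Cramér's theorem under a further twist by $-\theta_a$ and invokes an efficiency theorem from [2]. Ours stays under $P$.

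## 4. Level crossing in the plane

Now let $X_n=(X_n^1,X_n^2)$ have nonlattice coordinates with negative means. We assume that

$$D=\{\theta:\psi(\theta)\le0\}\text{ is compact, and }\psi\text{ is finite on a neighborhood of }D.\tag{R}$$

This is the setting in which [7] works: the curve $\{\psi=0\}$ bounds the compact convex set $D$, and $\psi$ has a gradient at each point of the curve. The gradient is a nonzero outward normal, because $\psi$ is convex and takes negative values. Compactness also implies that $v\cdot X_1$ is not almost surely zero for any $v\ne0$.

Let $\gamma_1,\gamma_2>0$ solve $\psi(\gamma_1,0)=\psi(0,\gamma_2)=0$. For $x>0$ put

$$T_i=\inf\{n:S_n^i>x\},\qquad T=T(x)=\min\{T_1,T_2\}.$$

When $\gamma_1<\gamma_2$, the large deviations estimator of $P(T<\infty)$ is $\hat\alpha(x)=e^{-\gamma_1S_T^1}$, generated under $P_{(\gamma_1,0)}$. Its second moment is, by (2),

$$M(x)=E\big[e^{-\gamma_1S^1_T};\,T<\infty\big].\tag{3}$$

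Three points of the curve enter the result.

- The leftmost point $\theta^-$ of $D$. It satisfies $\partial_1\psi(\theta^-)<0=\partial_2\psi(\theta^-)$.
- The point $\theta^+$ at which $\partial_1\psi=\partial_2\psi>0$. It maximizes $\theta_1+\theta_2$ over $D$.
- The highest point $\theta'=(-\gamma_1,\theta_2')$ of $D$ on the line $\theta_1=-\gamma_1$. It exists when $\theta_1^-\le-\gamma_1$.

**THEOREM 2** ([7], Theorem 2). *Suppose the coordinates of $X_1$ are nonlattice with negative means, and* (R) *holds. Let $x\to\infty$.*

(i) *If $-\gamma_1<\theta_1^-$, then $M(x)\to\infty$, faster than any exponential.*

(ii) *If $\theta_1^-\le-\gamma_1$, then $M(x)\sim Ce^{-\min\{2\gamma_1,\theta_2'\}x}$ for some $C\in(0,\infty)$.*

(iii) *If $\theta_1^+\le-\gamma_1$, then $M(x)\sim Ce^{-2\gamma_1x}$ for some $C\in(0,\infty)$.*

The statement in [7] assumes in addition that $\gamma_1<\gamma_2$, and in (ii) that $-\gamma_1<\theta_1^+$. Without the latter restriction, (iii) becomes a special case of (ii).

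For an illustration from the Gaussian family considered in [7], take independent normal coordinates with unit variances and means $-1/2$ and $-\mu$, where $\mu>1/2$. Then $\gamma_1=1$, and (i) applies when $\mu<\sqrt2$. Otherwise $\theta_2'=\mu+\sqrt{\mu^2-2}$. At $\mu=\sqrt2$ the second coordinate has zero drift under $P_{\theta'}$, and at $\mu=3/2$ the two exponents in (ii) coincide. The proof covers both borderline values along with the rest.

## 5. Proofs

**PROOF OF THEOREM 1.** By (2), $V(n)=E[L_n;|S_n|\ge an]$.

For (i), note that $E[L_n]=e^{n\psi(\theta_a)+n\psi(-\theta_a)}=\infty$, while $L_n$ is bounded on $\{|S_n|<an\}$. Hence $V(n)=\infty$.

On $\{S_n\le-an\}$ we have $L_n\ge e^{n(a\theta_a+\psi(\theta_a))}=e^{n(r+\gamma_{-a})}$. Also $V(n)\ge P(S_n\ge an)^2$, since a variance is nonnegative. Cramér's theorem therefore gives

$$V(n)\ge e^{rn+o(n)}\qquad\text{and}\qquad V(n)\ge e^{-2\gamma_an+o(n)}.\tag{4}$$

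For (ii), Jensen's inequality gives $\psi(\theta)>\theta EX_1$ for $\theta\neq0$. Thus $r>(a+EX_1)(\theta_a+\theta_{-a})\ge0$, and (4) applies.

For (iii), let $\ell_\pm=\exp(\theta_{\pm a}S_n-n\psi(\theta_{\pm a}))$, so that $E[\ell_\pm]=1$ and $L_n=1/\ell_+$. On $\{S_n\ge an\}$ we have $\ell_+^2\ge e^{2\gamma_an}$. On $\{S_n\le-an\}$ we have $\ell_+\ell_-\ge e^{-rn}$, because $\theta_a+\theta_{-a}<0$. Consequently

$$L_n\mathbf 1_{\{|S_n|\ge an\}}\le e^{-2\gamma_an}\ell_++e^{rn}\ell_-.$$

Taking expectations gives $V(n)\le e^{-2\gamma_an}+e^{rn}$, which matches (4). □

**PROOF OF THEOREM 2.** On every path, $T(x)\to\infty$ as $x\to\infty$. Any almost sure limit as $n\to\infty$ can therefore be taken along $n=T(x)$, provided these times are finite.

*Part* (i). Under $P_{\theta^-}$ the walk $S^2$ has mean zero, so $T\le T_2<\infty$ almost surely. By (1) and (3),

$$M(x)=E_{\theta^-}\big[e^{W_T}\big],\qquad W_n=-(\gamma_1+\theta_1^-)S^1_n-\theta_2^-S_n^2.$$

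The walk $W$ has drift $-(\gamma_1+\theta_1^-)\,\partial_1\psi(\theta^-)>0$. Hence $W_T\to\infty$ almost surely, and Fatou's lemma gives $M(x)\to\infty$.

For the rate, the strong law gives $x<\max\{S_T^1,S_T^2\}=o(T)$. So $W_T-cx\to\infty$ for every $c$, and Fatou's lemma gives $e^{-cx}M(x)\to\infty$.

*Part* (ii). Put

$$\lambda_1=2\gamma_1,\qquad\lambda_2=\theta_2',\qquad Q_1=P_{(\gamma_1,0)},\qquad Q_2=P_{\theta'}.$$

For both values of $i$, the likelihood ratio of $Q_i$ to $P$ at time $n$ is

$$\exp(-\gamma_1S^1_n+\lambda_iS_n^i).\tag{5}$$

We have $\lambda_2>0$, because Jensen's inequality gives $0=\psi(\theta')\ge-\gamma_1EX_1^1+\lambda_2EX_1^2$ and both means are negative. Moreover $E_{Q_i}[X_1^i]\ge0$, because $\psi$ becomes positive immediately to the right of $(\gamma_1,0)$ and immediately above $\theta'$. The overshoot theorem thus applies to $S^i$ under $Q_i$. In particular $T\le T_i<\infty$ almost surely under $Q_i$, and $R_i(x)=S^i_{T_i}-x$ satisfies

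$$E_{Q_i}\big[e^{-\lambda_iR_i(x)}\big]\to C_i>0.\tag{6}$$

Split $\{T<\infty\}$ into $A_1$, where $S^1_T\ge S_T^2$, and $A_2$, where $S^2_T>S^1_T$. On $A_i$ we have $S_T^i>x$, so $T=T_i$. By (1), (3) and (5),

$$M(x)=\sum_{i=1}^2e^{-\lambda_ix}\,E_{Q_i}\big[e^{-\lambda_iR_i(x)};A_i\big].\tag{7}$$

Both expectations are at most 1, so a term with a strictly larger exponent is negligible. In view of (6), it remains to show that $Q_i(A_j)\to0$ whenever $\{i,j\}=\{1,2\}$ and $\lambda_i\le\lambda_j$.

By (5), the log-likelihood ratio of $Q_i$ to $Q_j$ is the random walk

$$Z_n=\lambda_iS^i_n-\lambda_jS^j_n.$$

Since $E_{Q_i}[e^{-Z_1}]=1$ and $Z_1$ is not almost surely zero, Jensen's inequality gives $E_{Q_i}[Z_1]>0$. Hence $Z_T\to\infty$ almost surely under $Q_i$. On $A_j$, however,

$$Z_T\le(\lambda_i-\lambda_j)S_T^j\le0.$$

Therefore $Q_i(A_j)\to0$. This proves (ii), with $C$ the sum of the $C_i$ over those $i$ for which $\lambda_i$ is smallest.

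*Part* (iii). The segment from $\theta^+$ to $(\gamma_1,0)$ lies in $D$, and $\theta_1+\theta_2\ge\gamma_1$ along it. If $\theta_1^+\le-\gamma_1$, it meets the line $\theta_1=-\gamma_1$, necessarily at height at least $2\gamma_1$. So $\theta_2'\ge2\gamma_1$, and (ii) gives the result. □

REMARK. In [7] the regularity hypothesis is phrased as compactness of $\{\psi\le\varepsilon\}$ for some $\varepsilon>0$. It is then taken as given that $\psi$ vanishes and has a gradient along the boundary of $D$, which amounts to (R). This does not follow from compactness, and without it (ii) can fail.

To see this, let $X_1=G+(-Y,Y)$, where $G$ is normal with cumulant generating function

$$g(\theta)=\theta_1(\theta_1-1)/8+\theta_2(\theta_2-3/2).$$

Let $Y$ be independent of $G$, equal to 0 with probability $1-p$, and otherwise have density proportional to $e^{-2y}(1+y)^{-3}$ on $y>0$. Then $\psi$ has compact sublevel sets and is finite exactly on the half-plane $\theta_2-\theta_1\le2$. There it converges uniformly to $g$ as $p\to0$. It follows that $\gamma_1\to1$, $\gamma_2\to3/2$, $\theta'\to(-1,1)$ and $\psi(\theta')\to-1/4$. For small $p$ we thus have $\theta_1^-<-\gamma_1<\theta_1^+$, $\theta_2'<2\gamma_1$ and $\psi(\theta')<0$. The calculation behind (7) now retains a factor $e^{T\psi(\theta')}$ and yields

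$$M(x)\le e^{-2\gamma_1x}+e^{-\theta_2'x}E_{\theta'}\big[e^{T\psi(\theta')};T<\infty\big]=o\big(e^{-\theta_2'x}\big),$$

contrary to the conclusion of (ii).
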